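\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{alltt}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Enc}{\mathsf{E}}
\newcommand{\Dec}{\mathsf{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Trading delays for accuracy in linear filters under the standard
model of floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
A static analyzer for embedded control code has to account for the rounding
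errors of every linear filter in the program, on all admissible inputs and
over an unbounded running time. Monniaux \cite{Monniaux} showed how to do this
when the filter is given as a block diagram made of additions, multiplications
by constants and delays. The Z-transform summarizes the ideal behavior, each
operation is assumed to commit a small error, and the $\ell_1$-norms of certain
rational functions carry these errors to the output.

That method takes the diagram as given. Yet infinitely many diagrams have the
same Z-transform, and their errors may differ by orders of magnitude. A
designer whose filter fails the analysis can try another diagram, perhaps one
that stores more values than the order of the filter requires. We ask how far
this can go: \emph{among all diagrams with a given Z-transform and at most $d$
delays, what is the least worst-case rounding error?} The wiring and the number
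of arithmetic nodes are unrestricted.

We answer this question to first order in the precision, up to factors that
depend only on the order of the filter. The answer involves Diophantine
approximation: it depends on how close the resonant frequencies are to
fractions $\pi p/q$ with $q\le d$.

\subsection{The rounding model}
We use the \emph{standard model} \cite[\S2.2]{Higham}: an operation returns its
exact result multiplied by $1+\delta$, where nothing is known about $\delta$
except $|\delta|\le\eps$. Sign changes are exact, additions have two operands,
and the diagram does not vary with time. We leave out underflow and overflow.

Upper bounds in this model apply to IEEE-754 hardware. Lower bounds limit what
can be \emph{proved} from the model, and therefore what any sound analyzer
built on it can report. They do not limit the hardware, whose additional
exactness properties allow double-word arithmetic \cite{Dekker}.

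\subsection{Contributions of the article}
For a frequency $\theta$ and an integer $d\ge1$, let
\begin{equation}
\rho_d(\theta)=\min_{1\le q\le d,\ p\in\bbZ}\left|\theta-\frac{\pi p}{q}\right|
\end{equation}
be the distance from $\theta$ to the Farey fractions of order $d$, scaled by
$\pi$. For a stable Z-transform $H$, whose worst-case gain is $\|H\|_1$, let
\begin{equation}
\Gamma_d(H)=\|H\|_1+\max_\theta\ \rho_d(\theta)\,|H'(\e^{\ii\theta})|.
\end{equation}
We prove the following, for inputs bounded by $1$. Throughout, $C$ denotes an
absolute constant that may change from one occurrence to the next.
\begin{itemize}
\item If $H$ is not a monomial, every diagram that computes $H$ with at most
$d$ delays has worst-case error at least $(\Gamma_d(H)/8-o(1))\,\eps$ as
$\eps\to0$. This holds even if all multiplications are exact
(Sect.~\ref{part:lower}).
\item If $H$ has order $n$ and stability margin $\eta$, and $d\ge2$, an explicit
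diagram with at most $n(d+2)$ delays has error at most $Cn^4\Gamma_d(H)\,\eps$
for all $\eps\le\eta/(Cn^2)$ (Sect.~\ref{part:upper}). The factor $n$ in the
number of delays is necessary (Sect.~\ref{part:banks}).
\item For second-order filters and $d\ge6$, it suffices to have $d+2$ delays.
The two bounds then agree up to two delays and an absolute constant
(Sect.~\ref{part:tf2}).
\end{itemize}

In particular, consider a resonator of frequency $\theta$ and margin
$\eta\to0$, and ask that its first-order error stay within a large fixed
multiple of $\eps\|H\|_1$. A bounded number of delays suffices if and only if
$\theta/\pi$ is rational. For almost every $\theta$, the least number is
$\eta^{-1/2+o(1)}$ (Sect.~\ref{part:resonators}). If the error of an addition
is instead charged to its operands, as in \cite{Monniaux}, a number of order at
least $\eta^{-1}$ is needed at every frequency.

\subsection{An introductory example}
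Let $r=1-\eta$, with $\eta$ small. The filter \texttt{s = r*s + x} has gain
$1/\eta$. Each rounding of \texttt{s} persists for about $1/\eta$ steps, so the
error, relative to the gain, can reach the order of $\eps/\eta$. The following
code has the same Z-transform and one more delay:
{\small
\begin{alltt}
h = (x - eta*s) - r*c;
n = s + h;
c = (n - s) - h;
s = n;
\end{alltt}}
Over the reals, \texttt{c} is always zero. In floating point, it measures the
error of the second line, as in Kahan's summation \cite{Kahan}. All other
operations have small results, and the relative error drops to $O(\eps)$.

This works because the new state is an exact copy of the old one plus a small
increment. A resonator must also rotate its state by $\theta$ at each step. If
$\theta=\pi/3$, we can store the state $p\in\mathbb{C}$ as the three numbers
$s_j=\Re(\e^{\ii j\pi/3}p)$. The rotation becomes
$(s_0,s_1,s_2)\mapsto(s_1,s_2,-s_0)$, which is exact, and compensation applies
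again. Our lower bound says that no diagram does essentially better than this
device, used at the nearest affordable fraction.

\section{Filters, diagrams and errors}
In this section, we fix the definitions and extract from the rounding model
the two inequalities on which the lower bounds rest.

\subsection{Filters}
As in \cite{Monniaux}, streams are formal power series and $z$ is the unit
delay. For $G=\sum_k G_kz^k$ we write $\|G\|_1=\sum_k|G_k|$,
$\|G\|_\infty=\sup_k|G_k|$ and $\|G\|_\bbT=\max_{|z|=1}|G(z)|$. The largest
value of $\|Gu\|_\infty/\|u\|_\infty$ is $\|G\|_1$.

A rational function is \emph{stable of order $n\ge1$} if it can be written
\begin{equation}
H(z)=\frac{P(z)}{(1-a_1z)\cdots(1-a_nz)},\qquad \deg P\le n,\quad |a_k|<1.
\end{equation}
Its \emph{margin} is $\eta=\min_k(1-|a_k|)$. A \emph{stable filter} is such a
function with real coefficients. The function $\rho_d$ is even, $\pi$-periodic,
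$1$-Lipschitz, and at most $\pi/(2d)$.

\subsection{Diagrams}
A \emph{diagram} $F$ is a finite set of wires $v$, each carrying a real stream
$x_v$. One wire carries the input $u$, and one is designated as the output.
Every wire other than the input is the result of a node of one of three kinds:
\begin{description}
\item[Plus:] $x_v=x_{v'}+x_{v''}$;
\item[Scale:] $x_v=\alpha x_{v'}$, for a real constant $\alpha$;
\item[Delay:] $x_v=z\,x_{v'}$, with initial value zero.
\end{description}
We identify a node with its result, and always write $v',v''$ for the operands
of $v$. Every cycle must contain a delay.

These equations read $x=M(z)x+u\,e_\inp$, where $M(z)=M_0+zM_1$ and $M_0$ is
nilpotent. Put
\begin{equation}
f=(I-M)^{-1}e_\inp,\qquad g^t=e_\out^t(I-M)^{-1}.
\end{equation}
Thus $f_v$ is the response of wire $v$ to the input, and $g_v$ is the response
of the output to a stream added on wire $v$. The diagram \emph{computes}
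$H=f_\out=g_\inp$. We do not assume that the other $f_v$ and $g_v$ are stable.
A point $z$ of the unit circle is \emph{regular} if $I-M(z)$ is invertible. All
but finitely many points are regular.

In a \emph{run of precision $\eps$}, the result of each plus node, and of each
scale node with $\alpha\ne\pm1$, is multiplied at each time by its own factor
$1+\delta$, $|\delta|\le\eps$. Let $\err_\eps(F)$ be the supremum of
$\|\tilde y-Hu\|_\infty$ over all inputs with $\|u\|_\infty\le1$ and all runs,
where $\tilde y$ is the output of the run. The \emph{error constant} of $F$ is
\begin{equation}
\kappa(F)=\liminf_{\eps\to0}\ \err_\eps(F)/\eps .
\end{equation}
We write $\kappa_d(H)$ for the infimum of $\kappa(F)$ over all diagrams that
compute $H$ with at most $d$ delays.

\subsection{The first-order error}
Here and in Sect.~\ref{part:lower}, sums over $w$ range over the plus nodes, and
we only use runs in which the scale nodes are exact.

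\begin{lem}\label{lem:first}
Let $F$ compute $H$, with $\kappa(F)<\infty$. For all regular points $z,z'$,
\begin{equation}\label{eqn:first}
\sum_w|f_w(z)\,g_w(z')|\le\frac\pi2\,\kappa(F).
\end{equation}
If $H$ is not a monomial $\alpha z^k$, then also $\|H\|_1\le\kappa(F)$.
\end{lem}

\begin{proof}
Fix an input with $\|u\|_\infty\le1$ and a time $T$. The output $\tilde y_T$ is
a polynomial in finitely many $\delta$'s. Its linear part is
$\sum_w\sum_{k\le T}g_{w,k}\,x_{w,T-k}\,\delta_{w,T-k}$, where $x_w=f_wu$.
Choosing each $\delta=\pm\eps$ and letting $\eps\to0$ gives
\begin{equation}\label{eqn:linear}
\sum_w\sum_{k\le T}|g_{w,k}|\,|x_{w,T-k}|\le\kappa(F).
\end{equation}
Discard the nodes for which $g_w$ is the zero series. For the others,
(\ref{eqn:linear}) implies $\|f_w\|_1<\infty$.

Let $z=\e^{\ii\theta}$ and $u_t=\cos(\theta t+\psi)$. Then
$x_{w,t}=\Re(\e^{\ii(\theta t+\psi)}f_w(\bar z))+o(1)$ as $t\to\infty$,
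uniformly in $\psi$. In (\ref{eqn:linear}), keep the terms with $k\le K$,
average over $\psi$, and let $T$, then $K$, tend to infinity. We obtain
$\frac2\pi\sum_w|f_w(z)|\,\|g_w\|_1\le\kappa(F)$, the sum being over the nodes
with $f_w(z)\ne0$. For these nodes, $g_w$ is therefore summable and
$|g_w(z')|\le\|g_w\|_1$. This proves (\ref{eqn:first}).

Now walk backwards from the output through scale and delay nodes. If the walk
reaches the input or goes on forever, $H$ is a monomial. Otherwise it reaches a
plus node $w$, and the output is $\alpha z^kx_w$ for some $\alpha$ and $k$. Since
every cycle contains a delay, $g_{w,k}=\alpha$. This single term of
(\ref{eqn:linear}) gives $|(Hu)_T|\le\kappa(F)$ for all $u$ and $T\ge k$.
\end{proof}

\section{A lower bound for all diagrams}\label{part:lower}
The derivative $H'$ measures the effect of a change of frequency. We show that
such a change can be imitated by small relative errors in the additions, unless
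the diagram contains a cycle of delays that detects it.

\subsection{Clocks}
Fix a regular point $z$, and evaluate all series at $z$. A wire $v$ is
\emph{active} if $f_v\ne0$. A \emph{clock} is a family of real numbers $\xi_v$,
zero on inactive wires, such that $\xi_v=\xi_{v'}$ for every active scale node
and $\xi_v=\xi_{v'}+1$ for every active delay. Its \emph{defect} at a plus node
$w$ is
\begin{equation}
\phi_w=\xi_wf_w-\xi_{w'}f_{w'}-\xi_{w''}f_{w''}.
\end{equation}

\begin{lem}\label{lem:clock}
For every clock, $zH'(z)=(\xi_\out-\xi_\inp)H(z)-\sum_wg_w\phi_w$.
\end{lem}

\begin{proof}
Differentiating $H=e_\out^t(I-M)^{-1}e_\inp$ gives $zH'=g^tzM_1f$, which is the
sum of $g_vf_v$ over the delays $v$. Apply $I-M$ to the vector $(\xi_vf_v)_v$.
The result has coordinate $\xi_\inp$ at the input, $0$ at a scale node, $f_v$ at
a delay $v$, and $\phi_w$ at a plus node $w$. Multiplying it by $g^t$ yields
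$\xi_\out H=\xi_\inp H+zH'+\sum_wg_w\phi_w$.
\end{proof}

We want defects that are small compared with $f_w$. This is difficult only when
the operands of $w$ nearly cancel, and in that case they have nearly the same
phase modulo $\pi$. We therefore look for a clock that is a Lipschitz function
of the phase.

\subsection{Tours}
For nonzero vectors $V,W$ of a complex Euclidean space, let
$\angle(V,W)\in[0,\pi/2]$ be the angle between the \emph{real} lines that they
span. It satisfies the triangle inequality and is invariant under unitary maps.
Since $\|V+W\|\ge\|V\|\sin\angle(V,W)$, we have
\begin{equation}\label{eqn:angle}
\|V\|\,\angle(V,W)\le\frac\pi2\,\|V+W\|.
\end{equation}

Let $z_1,\dots,z_k$ be regular points. (Only Sect.~\ref{part:banks} needs
$k>1$; the reader may take $k=1$ at first.) Fix an index $i$, and let
``active'' refer to $z_i$. For each $j$, put
\[
V^j_v=(f_v(z_l))_{l\in\{i,j\}},\qquad
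U_j=\mathrm{diag}(z_l)_{l\in\{i,j\}}.
\]
These have dimension one if $j=i$, and two otherwise. A delay multiplies $V^j$
by $U_j$. For active wires, let $\dist(v,w)=\max_j\angle(V^j_v,V^j_w)$.

A \emph{tour} is a cycle through distinct active wires. Each of its steps is
one of the following: a \emph{slide} from any wire $v$ to any wire $w$, of
length $\dist(v,w)$; a \emph{forward crossing} from the operand of a delay to
its result; a \emph{backward crossing} from the result of a delay to its
operand. The \emph{winding} of the tour is the number of backward crossings
minus the number of forward crossings. A tour of winding $q\ge1$ visits the
results of at least $q$ distinct delays.

\begin{lem}\label{lem:tour}
Let $F$ have at most $d$ delays and compute a stable filter $H$ that is not a
monomial, with $\kappa(F)<\infty$. For every $L>0$, at least one of the
following holds:
\begin{enumerate}
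\item[(a)] $|H'(z_i)|\le\frac\pi2(1+\pi k)\,L\,\kappa(F)$;
\item[(b)] there is a tour of winding $q$, with $1\le q\le d$, such that
$\angle(U_j^qV^j_v,V^j_v)<q/L$ for every $j$ and every wire $v$ of the tour.
\end{enumerate}
\end{lem}

\begin{proof}
Let a slide cost $L$ times its length, a forward crossing $1$, and a backward
crossing $-1$.

Suppose that some tour has negative cost. If its winding is $q$ and its slides
have total length $\ell$, then $L\ell<q$; in particular $1\le q\le d$. Follow the
tour from one of its wires $v$, and track the vector $U_j^hV^j_w$, where $w$ is
the current wire and $h$ the winding so far. This vector does not change at a
crossing, and at a slide it turns by at most the length of the slide. It starts
at $V^j_v$ and ends at $U_j^qV^j_v$, which proves (b).

Suppose that no tour has negative cost. For active $v$, let $\xi_v$ be the least
cost of a walk from the input to $v$; it is finite. Then
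$|\xi_v-\xi_w|\le L\,\dist(v,w)\le\pi L/2$ for active $v,w$, and
$\xi_v=\xi_{v'}+1$ for every active delay. As $\dist(v,v')=0$ for an active
scale node, $\xi$ is a clock at $z_i$.

Let $w$ be a plus node. If neither operand is active, $\phi_w=0$. Otherwise we
may assume that $w''$ is active, and write
\[
\phi_w=(\xi_w-\xi_{w''})f_w(z_i)+(\xi_{w''}-\xi_{w'})f_{w'}(z_i).
\]
The first term has modulus at most $\frac\pi2L|f_w(z_i)|$. The second vanishes
unless $w'$ is active. In that case, choose $j$ attaining $\dist(w',w'')$. By
(\ref{eqn:angle}), the second term has modulus at most
\[
L\,\angle(V^j_{w'},V^j_{w''})\,\|V^j_{w'}\|\le\tfrac\pi2L\,\|V^j_w\|.
\]
Hence $|\phi_w|\le\pi L\sum_l|f_w(z_l)|$. Lemmas~\ref{lem:clock}
and~\ref{lem:first} now give
\[
|H'(z_i)|\le\tfrac\pi2L\|H\|_1+\pi L\,k\,\tfrac\pi2\kappa(F)
\le\tfrac\pi2(1+\pi k)L\,\kappa(F).\qedhere
\]
\end{proof}

\subsection{The bound}

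\begin{thm}\label{thm:lower}
Let $H$ be a stable filter that is not a monomial, and let $d\ge1$. Every
diagram $F$ that computes $H$ with at most $d$ delays satisfies
\[
\kappa(F)\ge\Gamma_d(H)/8 .
\]
This remains true if all scale nodes are exact.
\end{thm}

\begin{proof}
We may assume $\kappa(F)<\infty$. Let $z_1=\e^{\ii\theta}$ be regular, with
$\rho=\rho_d(\theta)>0$, and apply Lemma~\ref{lem:tour} with $k=1$ and
$L=1/\rho$. In case (b), the distance from $q\theta$ to $\pi\bbZ$ would be less
than $q\rho$ for some $1\le q\le d$, against the definition of $\rho$. So (a)
holds:
\[
\rho_d(\theta)\,|H'(\e^{\ii\theta})|\le\tfrac\pi2(1+\pi)\,\kappa(F)\le7\kappa(F).
\]
By continuity, this is true for every $\theta$. Add $\|H\|_1\le\kappa(F)$.
\end{proof}

Since the scale nodes may be exact, the theorem also covers fused multiply-add,
and dot products of two terms with a single rounding.

The proof uses $\kappa(F)$ only through the conclusions of
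Lemma~\ref{lem:first}. These also hold with $\kappa(F)$ replaced by
$\sum_w\|f_w\|_1\|g_w\|_1$ (where $0\cdot\infty=0$), which is therefore at least
$\Gamma_d(H)/8$ as well. An analysis that allows each addition an arbitrary
error of $\eps$ times the peak of its result must report at least $\eps$ times
this sum. For such analyses, the bound thus holds at every $\eps$.

\subsection{Charging the error to the operands}
The rule of \cite{Monniaux} for a plus node bounds its error by
$\eps(\|x_{w'}\|_\infty+\|x_{w''}\|_\infty)$, apart from an underflow term. A
bound derived from this rule alone must also cover runs in which the node
returns $(1+\delta')x_{w'}+(1+\delta'')x_{w''}$, with
$|\delta'|,|\delta''|\le\eps$. Let $\kappa^\op(F)$ be the error constant for
these runs. The rational frequencies then lose their special role in the lower
bound.

\begin{lem}\label{lem:operands}
Under the hypotheses of Theorem~\ref{thm:lower},
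$\kappa^\op(F)\ge\|H'\|_\bbT/(3d)$.
\end{lem}

\begin{proof}
Assume $\kappa^\op(F)<\infty$. Taking $\delta'=\delta''$ shows that
$\|H\|_1\le\kappa(F)\le\kappa^\op(F)$. The proof of (\ref{eqn:first}), applied to
the errors of each operand, gives
$\sum_w|g_w|(|f_{w'}|+|f_{w''}|)\le\frac\pi2\kappa^\op(F)$ at every regular point.

From an active wire $v$, walk backwards through scale and delay nodes. The walk
ends at a plus node or at the input, since a cycle without a plus node carries
only zeros. Let $\xi_v\in[0,d]$ count the delays that it meets. This is a clock,
and $|\phi_w|\le d(|f_{w'}|+|f_{w''}|)$. Lemma~\ref{lem:clock} gives
$|H'|\le d(1+\pi/2)\,\kappa^\op(F)$ at regular points, hence on the whole circle.
\end{proof}

\section{Diagrams that approach the bound}\label{part:upper}
We build a section for one pole and then compose such sections in series. A
complex stream is carried by two wires. A fixed number of complex additions and
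multiplications by constants has error at most $C\eps$ times the sum of the
moduli of the terms. All constants implied by $O(\cdot)$ in this section are
absolute.

\subsection{One pole}
For $|a|=r<1$, consider the all-pass filter
\begin{equation}
b_a(z)=\frac{z-\bar a}{1-az}=-\bar a+(1-r^2)\frac{z}{1-az}.
\end{equation}

\begin{lem}\label{lem:section}
Let $\eta=1-r$. Let $\zeta^q=\pm1$, where $1\le q\le2/\eta$, and put
$\lambda=|a-\zeta|$. Let $m=2$ if $\zeta$ is real, and $m=q$ otherwise. There is
a diagram with complex input and output, $m+2$ real delays and $O(m)$ nodes,
that computes $b_a$ and has the following property. For $\eps\le\eta/C$, every
run on a bounded input $x$ outputs
\[
b_ax+\frac z{1-az}\,\nu+\nu',\quad\text{where}\quad
\|\nu\|_\infty\le C\eps\lambda\|x\|_\infty,\quad
\|\nu'\|_\infty\le C\eps\|x\|_\infty .
\]
\end{lem}

That is: the errors that are amplified by the pole are scaled down by the
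distance $\lambda$ from $a$ to a root of unity.

\begin{proof}
\emph{The diagram.} Let $\omega=\ii$ if $\zeta$ is real, and $\omega=\zeta$
otherwise. Then $\omega^{2m}=1$ and $\omega^2\ne1$. We encode a complex number
$p$, and decode a vector $s\in\mathbb{R}^m$, by
\[
(\Enc p)_j=\Re(\omega^jp)\quad(0\le j<m),\qquad
\Dec s=\frac2m\sum_{j<m}\bar\omega^js_j .
\]
Let $Ss=\zeta s$ if $\zeta$ is real, and
$Ss=(s_1,\dots,s_{m-1},\zeta^ms_0)$ otherwise. Applying $S$ takes only rewiring
and sign changes, and is exact. With the maximum norm on $\mathbb{R}^m$, direct
calculation gives
\[
\Dec\Enc p=p,\quad S\Enc p=\Enc(\zeta p),\quad \Dec Ss=\zeta\Dec s,\quad
\|\Enc p\|\le|p|,\quad|\Dec s|\le2\|s\|.
\]
We evaluate $\Dec$ by compensated summation. Since $m\eps\le1$, its error is
$O(\eps\|s\|)$ by Lemma~\ref{lem:kahan} of the appendix.

Let $\mu=a-r\zeta$. We have $\eta\le\lambda\le2$ and $|\mu|\le2\lambda$. The
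delays hold a vector $s_t\in\mathbb{R}^m$ and a complex number $c_t$. At time
$t$, the diagram computes its output $o_t$ and its next state by
\begin{align*}
p&=\Dec s_t, & o_t&=-\bar ax_t+(1-r^2)p,\\
h&=\Enc(x_t+\mu p-ac_t)-\eta Ss_t, & s_{t+1}&=Ss_t+h,\\
c_{t+1}&=\Dec\big((s_{t+1}-Ss_t)-h\big).
\end{align*}

\emph{One step.} From now on, these letters denote the values in a run. Put
$X=\|x\|_\infty$ and $Y_t=X+\lambda\|s_t\|+|c_t|$. Then $\|h\|=O(Y_t)$ and
\[
h=\Enc(x_t+\mu\Dec s_t-ac_t)-\eta Ss_t+O(\eps Y_t).
\]
Write $s_{t+1}=Ss_t+h+e$, so that $\|e\|\le\eps(\|s_t\|+\|h\|)$. As
$\eps\le\lambda$, we have $\|e\|=O(Y_t)$. The two subtractions that lead to
$c_{t+1}$ have results $h+e+O(\eps Y_t)$ and $e+O(\eps Y_t)$. With
$As=rSs+\Enc(\mu\Dec s)$, we therefore have
\begin{align}
s_{t+1}&=As_t+\Enc(x_t-ac_t)+e+O(\eps Y_t),\label{eqn:s}\\
c_{t+1}&=\Dec e+O(\eps Y_t).\label{eqn:c}
\end{align}
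Since $\Dec A=a\Dec$, the error $e$ cancels in the quantity
$w_t=\Dec s_t-c_t$:
\begin{equation}\label{eqn:w}
w_{t+1}=aw_t+x_t+O(\eps Y_t).
\end{equation}

\emph{Size of the state.} We have $A\Enc p=\Enc(ap)$, and $A=rS$ on the kernel
of $\Dec$, which $S$ preserves. Hence
$A^js=\Enc(a^j\Dec s)+r^jS^j(s-\Enc\Dec s)$ and $\|A^j\|\le5r^j$. Let $s^*$ and
$c^*$ be the maxima of $\|s_t\|$ and $|c_t|$ up to an arbitrary time. Equation
(\ref{eqn:c}) gives $c^*\le C\eps(X+s^*+c^*)$, and so $c^*\le C\eps(X+s^*)$.
Equation (\ref{eqn:s}) then gives
\[
s^*\le\frac5\eta\big(X+C\eps(X+s^*)\big).
\]
If $\eps/\eta$ is below a suitable absolute constant, it follows that
$s^*\le CX/\eta$, $c^*\le C\eps X/\eta$ and $Y_t\le CX\lambda/\eta$.

\emph{The output.} By (\ref{eqn:w}), $w=\frac z{1-az}(x+\nu_0)$ with
$\|\nu_0\|_\infty\le C\eps X\lambda/\eta$. Since $1-r^2\le2\eta$,
\begin{align*}
o_t&=-\bar ax_t+(1-r^2)(w_t+c_t)+O(\eps X+\eps\eta\|s_t\|)\\
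&=-\bar ax_t+(1-r^2)w_t+O(\eps X).
\end{align*}
Take $\nu=(1-r^2)\nu_0$. The case $\eps=0$ shows that the diagram computes
$b_a$.
\end{proof}

Given $d\ge2$, we choose $\zeta$ as follows. Write $\bar a=r\e^{\ii\theta}$, let
$d'=\min(d,\lceil1/\eta\rceil)$, let $\pi p/q$ attain $\rho_{d'}(\theta)$, and put
$\zeta=\e^{-\ii\pi p/q}$. Then $q\le2/\eta$ and $m\le d$. Either $d'=d$ or
$\rho_{d'}(\theta)\le\pi\eta/2$, so
\begin{equation}\label{eqn:lambda}
\lambda\le3\big(\eta+\rho_d(\theta)\big).
\end{equation}

\subsection{Divided differences}
In the serial composition, the stream $\nu$ will reach the output through a
divided difference
\begin{equation}
\Delta_aH(z)=\frac{H(z)-H(\bar a)}{z-\bar a}.
\end{equation}

\begin{lem}\label{lem:divided}
Let $H$ be a stable filter, $\bar a=r\e^{\ii\theta}$ and $\eta=1-r>0$. Then
$(\eta+\rho_d(\theta))\,\|\Delta_aH\|_\bbT\le21\,\Gamma_d(H)$.
\end{lem}

\begin{proof}
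Write $\Gamma=\Gamma_d(H)$, $\rho=\rho_d(\theta)$ and $z_0=\e^{\ii\theta}$. We
have $|H|\le\Gamma$ on the closed disc and $|z-\bar a|\ge\eta$ on the circle.
Therefore $\eta\|\Delta_aH\|_\bbT\le2\Gamma$.

Suppose $\rho>0$, and let $G(z)=(H(z)-H(z_0))/(z-z_0)$. Take
$z=\e^{\ii(\theta+\alpha)}$ with $0<|\alpha|\le\pi$, so that
$|z-z_0|\ge2|\alpha|/\pi$. If $|\alpha|\le\rho/2$, then $\rho_d\ge\rho/2$ along
the arc from $z_0$ to $z$. Hence $|H'|\le2\Gamma/\rho$ on this arc, and
$|G(z)|\le\pi\Gamma/\rho$. If $|\alpha|>\rho/2$, the bound $|H|\le\Gamma$ gives
$|G(z)|\le2\pi\Gamma/\rho$. By the maximum principle, $|G|\le2\pi\Gamma/\rho$ on
the whole disc. For $|z|=1$, it follows that
\[
|H(z)-H(\bar a)|\le\frac{2\pi\Gamma}\rho\big(|z-z_0|+\eta\big)
\le\frac{6\pi\Gamma}\rho\,|z-\bar a|.
\]
Finally, $2+6\pi<21$.
\end{proof}

\subsection{Serial composition}
Partial fractions are ill-conditioned when poles are close to one another. We
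use instead a Newton form of the Takenaka--Malmquist expansion
\cite{Takenaka}, which needs no separation of the poles.

\begin{thm}\label{thm:upper}
Let $H$ be a stable filter of order $n$ and margin $\eta$, and let $d\ge2$.
There is a diagram $F$ that computes $H$ with at most $n(d+2)$ delays and
$O(nd)$ nodes, such that
\[
\err_\eps(F)\le Cn^4\,\Gamma_d(H)\,\eps\qquad\text{for all }\eps\le\eta/(Cn^2).
\]
\end{thm}

\begin{proof}
\emph{The diagram.} Write $b_k=b_{a_k}$ and $B_k=b_1\cdots b_k$, with $B_0=1$.
Starting from $H_0=H$, define for $1\le k\le n$
\[
\gamma_{k-1}=H_{k-1}(\bar a_k),\qquad
H_k=\frac{H_{k-1}-\gamma_{k-1}}{b_k}=(1-a_kz)\,\Delta_{a_k}H_{k-1}.
\]
Each step removes the factor $1-a_kz$ from the denominator and lowers the bound
on the degree of the numerator by one. Thus $H_n$ is a constant $\gamma_n$, and
$H_j=\sum_{k\ge j}\gamma_kB_k/B_j$ for every $j$.

Let $x^0=u$, and let $x^k$ be the output of the section of
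Lemma~\ref{lem:section} for $a_k$, fed with $x^{k-1}$. We choose its root of
unity so that its distance $\lambda_k$ to $a_k$ satisfies (\ref{eqn:lambda}).
The diagram outputs $\Re\sum_{k=0}^n\gamma_kx^k$.

\emph{Norms of the remainders.} By Lemma~\ref{lem:hankel} of the appendix,
$\|B_k/B_j\|_1\le2n+1$ for $j\le k$. For summable series $B$ and $G$, let
$T_BG$ be the series with coefficients $\sum_i\bar B_iG_{i+j}$, $j\ge0$ (in this
formula, subscripts denote coefficients). Then $T_BT_{B'}=T_{BB'}$ and
$\|T_BG\|_1\le\|B\|_1\|G\|_1$. Expanding the divided difference shows that
$\Delta_a=T_{z/(1-az)}$. Consequently $\Delta_a$ commutes with every $T_B$, and
$T_{b_a}G=-aG+(1-|a|^2)\Delta_aG$. Substituting
$G-G(\bar a)=(z-\bar a)\Delta_aG$ gives
\[
(1-az)\,\Delta_aG=T_{b_a}G+a\,G(\bar a).
\]
Let $G_k=T_{B_k}H$. Since $\Delta_a$ vanishes on constants, induction on $k$
yields
\[
H_k=G_k+a_kG_{k-1}(\bar a_k),\qquad
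\Delta_{a_k}H_{k-1}=T_{B_{k-1}}\Delta_{a_k}H .
\]
The first identity gives $|\gamma_k|\le\|H_k\|_1\le Cn\|H\|_1$. The function
$\Delta_{a_k}H$ is stable of order $n$. The second identity,
Lemma~\ref{lem:hankel}, Lemma~\ref{lem:divided} and (\ref{eqn:lambda})
therefore give
\begin{equation}\label{eqn:key}
\lambda_k\|\Delta_{a_k}H_{k-1}\|_1
\le(2n+1)^2\lambda_k\|\Delta_{a_k}H\|_\bbT\le Cn^2\,\Gamma_d(H).
\end{equation}

\emph{The errors.} Consider a run with $\|u\|_\infty\le1$, and let
$X_k=\|x^k\|_\infty$. By Lemma~\ref{lem:section}, $x^k=b_kx^{k-1}+e_k$, where
$e_k=\frac z{1-a_kz}\nu_k+\nu'_k$. In particular,
$\|e_k\|_\infty\le C\eps X_{k-1}/\eta$. From
\[
x^k=B_ku+\sum_{j\le k}(B_k/B_j)\,e_j
\]
and $\eps\le\eta/(Cn^2)$, we get $X_k\le2(2n+1)$ by induction. Moreover,
\[
\sum_k\gamma_kx^k-Hu=\sum_{j=1}^nH_je_j
=\sum_{j=1}^n\big(z\,(\Delta_{a_j}H_{j-1})\,\nu_j+H_j\nu'_j\big).
\]
By (\ref{eqn:key}), each of these $n$ terms has norm at most
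$Cn^3\Gamma_d(H)\eps$. Evaluating the final linear combination adds an error of
at most $Cn\eps\sum_k|\gamma_k|X_k\le Cn^4\|H\|_1\eps$.
\end{proof}

The proof treats every multiplication by a constant other than $\pm1$ as
inexact. The constants may therefore be rounded to the working precision; this
amounts to replacing $\eps$ by $3\eps$.

\section{Case studies}
We now specialize the two bounds to three families of filters, for which the
number of delays can be determined much more precisely.

\subsection{Second-order filters}\label{part:tf2}
These are the TF2 filters that serve as the running example of \cite{Monniaux}.

\begin{thm}\label{thm:tf2}
Let $H$ be a stable filter of order $2$ and margin $\eta$, and let $d\ge2$. Some
diagram $F$ computes $H$ with at most $\max(d+2,8)$ delays and satisfies
$\err_\eps(F)\le C\,\Gamma_d(H)\,\eps$ for $\eps\le\eta/C$. If
$|\Im a_1|\ge\eta$, then $d+2$ delays suffice. In particular, if $d\ge6$ and $H$
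is not a monomial,
\[
\kappa_{d+2}(H)/C\ \le\ \Gamma_d(H)\ \le\ 8\,\kappa_d(H).
\]
\end{thm}

\begin{proof}
Suppose first that $|\Im a_k|<1-|a_k|$ for $k=1,2$; this includes the case of
real poles. Each $a_k$ then lies within $3(1-|a_k|)$ of $1$ or $-1$. So
(\ref{eqn:lambda}) holds with a real $\zeta$, and the construction of
Theorem~\ref{thm:upper} uses $8$ delays.

Otherwise $a_1=a$ and $a_2=\bar a$, with $|\Im a|\ge\eta$, and
\[
H=H(0)+\frac{\beta z}{1-az}+\frac{\bar\beta z}{1-\bar az}
\]
for some $\beta$. Let $r=|a|$ and $\beta_1=2\beta/(1-r^2)$. For real $u$,
\[
Hu=\big(H(0)+\Re(\beta_1\bar a)\big)u+\Re(\beta_1b_au).
\]
One section suffices, and by Lemma~\ref{lem:section} the error is at most
$C\eps(\|H\|_1+|\beta|\lambda/\eta^2)$. We have
$|1-\bar a^2|^2=(1-r^2)^2+4(\Im a)^2\ge2(1-r^2)^2$, so
\[
\|\Delta_aH\|_\bbT\ge|H'(\bar a)|
=\left|\frac\beta{(1-r^2)^2}+\frac{\bar\beta}{(1-\bar a^2)^2}\right|
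\ge\frac{|\beta|}{8\eta^2}.
\]
Lemma~\ref{lem:divided} and (\ref{eqn:lambda}) give
$|\beta|\lambda/\eta^2\le C\,\Gamma_d(H)$. The last claim follows with
Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Resonators}\label{part:resonators}
For $0<\eta\le1/2$ and $r=1-\eta$, the resonator of frequency $\theta$ is
\begin{equation}
R=R_{\eta,\theta}=\sum_{k\ge0}r^k\cos(k\theta)z^k
=\frac12\left(\frac1{1-r\e^{-\ii\theta}z}+\frac1{1-r\e^{\ii\theta}z}\right).
\end{equation}

\begin{cor}\label{cor:resonator}
For all $\theta$ and $\eta\le1/2$,
\[
\frac{\kappa_d(R)}{\|R\|_1}\ge\frac1C\left(1+\frac{\rho_d(\theta)}\eta\right)
\ \ (d\ge1),\qquad
\frac{\kappa_{d+2}(R)}{\|R\|_1}\le C\left(1+\frac{\rho_d(\theta)}\eta\right)
\ \ (d\ge6).
\]
\end{cor}

\begin{proof}
Both fractions in $R$ have positive real part on the unit circle. Evaluating at
$\e^{\ii\theta}$ shows that $1/(2\eta)\le\|R\|_1\le1/\eta$. Next,
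$\cos^2x+\cos^22x\ge1/4$ for all $x$. Pairing the terms of index $k$ and $2k$
gives
\begin{equation}\label{eqn:slope}
|R'(\e^{\ii\theta})|\ge\sum_kkr^k\cos^2(k\theta)\ge\frac18\sum_kkr^{2k}
\ge\frac1{128\,\eta^2}.
\end{equation}
Conversely, for any $\psi$, let $l_\pm=|1-r\e^{\ii(\psi\pm\theta)}|\ge\eta$. Then
$|R'(\e^{\ii\psi})|\le(l_+^{-2}+l_-^{-2})/2$. Since
$|1-r\e^{\ii\alpha}|\ge|\alpha|/\pi$ for $|\alpha|\le\pi$, we also have
$\rho_d(\psi)\le\rho_d(\theta)+\pi l_\pm$. Thus $\Gamma_d(R)$ is within an
absolute factor of $1/\eta+\rho_d(\theta)/\eta^2$. Apply
Theorems~\ref{thm:lower} and~\ref{thm:tf2}.
\end{proof}

Let $N_K$ be the least $d$ such that $\kappa_d(R)\le K\|R\|_1$, and let
$q(\theta,\tau)$ be the least $q$ such that $\rho_q(\theta)\le\tau$. For $K$
larger than an absolute constant, the corollary gives
\begin{equation}
q(\theta,CK\eta)\ \le\ N_K\ \le\ \max\big(q(\theta,K\eta/C),6\big)+2 .
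\end{equation}
Fix such a $K$ and let $\eta\to0$. The classical estimates for continued
fractions \cite{Khinchin} give the following.
\begin{itemize}
\item If $\theta=\pi p/q$ in lowest terms, then eventually
$q\le N_K\le\max(q,6)+2$.
\item If $\theta/\pi$ is irrational, then $N_K\to\infty$.
\item If $\theta/\pi$ has bounded partial quotients, then $\rho_d(\theta)$ is of
order $d^{-2}$, and $N_K$ is of order $\eta^{-1/2}$.
\item For almost every $\theta$, $\rho_d(\theta)=d^{-2+o(1)}$ and
$N_K=\eta^{-1/2+o(1)}$.
\end{itemize}
For instance, a 50~Hz resonator sampled at 1~kHz has $\theta=\pi/10$. With $12$
delays, its error constant is at most $C\|R\|_1$, however sharp the resonance.
With $9$ delays, it is at least $\|R\|_1/(C\eta)$, whatever the diagram.

By contrast, Lemma~\ref{lem:operands} and (\ref{eqn:slope}) show that
$\kappa^\op(F)\le K\|R\|_1$ requires at least $1/(384K\eta)$ delays, for every
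$\theta$. The rule chosen for the plus node thus changes the amount of memory
for which accuracy can be certified.

\subsection{Banks of resonators}\label{part:banks}
One might hope that several resonances could share a single delay line. In
general they cannot.

\begin{thm}\label{thm:banks}
Let $q_1,\dots,q_k\ge2$ be pairwise coprime, and suppose that $N=\sum_iq_i$ is
at most $q_iq_j$ for all $i\ne j$. Let $H=\sum_iR_{\eta,\pi/q_i}$. As
$\eta\to0$, with constants that depend only on the $q_i$,
\[
\|H\|_1=\Theta(\eta^{-1}),\qquad
\kappa_{N+2k}(H)=O(\eta^{-1}),\qquad
\kappa_{N-1}(H)=\Omega(\eta^{-2}).
\]
\end{thm}

\begin{proof}
The first estimate is obtained as in Corollary~\ref{cor:resonator}. For the
second, note that $\Gamma_{q_i}(R_{\eta,\pi/q_i})=O(1/\eta)$. For small $\eta$,
Theorem~\ref{thm:tf2} computes the $i$-th resonator with $q_i+2$ delays, and we
add the results.

For the third, let $\omega_j=\e^{\ii\pi/q_j}$. In $H'(\omega_j)$, one fraction
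contributes $r/(2\eta^2)$ in modulus and the others stay bounded, so
$|H'(\omega_j)|=\Omega(\eta^{-2})$. Let $F$ compute $H$ with fewer than $N$
delays and $\kappa(F)<\infty$. Put $\tau=1/(2N)$. Choose regular points $z_j$ so
close to $\omega_j$ that $|H'(z_j)|\ge|H'(\omega_j)|/2$ and
$|z_j^q-\omega_j^q|<\tau$ for $1\le q\le N$. Apply Lemma~\ref{lem:tour} to each
$i$, with $L=N/\tau$. If (a) holds for some $i$, we are done.

Otherwise, each $i$ has a tour of winding $n_i$, with $1\le n_i<N$, for which
the angles in (b) are less than $\tau$. Let $v$ be a wire of this tour, and let
$j$ satisfy $|f_v(z_j)|\ge|f_v(z_i)|$. For some sign $\sigma$,
\[
\|U_j^{n_i}V^j_v-\sigma V^j_v\|<\tau\|V^j_v\|\le\sqrt2\,\tau\,|f_v(z_j)|.
\]
Hence $|z_j^{n_i}-\sigma|<\sqrt2\,\tau$ and
$|\omega_j^{n_i}-\sigma|<3\tau<2/N$. A power of $\omega_j$ other than $\pm1$ is
at distance at least $2\sin(\pi/(2q_j))\ge2/N$ from $\pm1$. Therefore $q_j$
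divides $n_i$. In particular, taking $j=i$ shows that $q_i$ divides $n_i$.

Suppose that the tours of $i$ and $j\ne i$ share a wire $v$. By symmetry, we may
assume $|f_v(z_j)|\ge|f_v(z_i)|$. Then $q_iq_j$ divides $n_i$, which contradicts
$n_i<N$. So the tours are disjoint, and together they visit at least
$\sum_in_i\ge N$ delays. This is again a contradiction.
\end{proof}

Given $k$, take $d$ large and let the $q_i$ be distinct primes in $[d/2,d]$.
Then $H$ has order $n=2k$ and $\Gamma_d(H)=O(1/\eta)$. For small $\eta$, an error
constant of order $\Gamma_d(H)$ requires $N\ge nd/4$ delays. The number of
delays in Theorem~\ref{thm:upper} is thus optimal, in the worst case, up to an
absolute factor.

\section{Related works}
The Z-transform has been used to study floating-point errors in filters since
Liu and Kaneko \cite{LiuKaneko}. Sound worst-case bounds were developed by Feret
\cite{Feret} and Monniaux \cite{Monniaux}, by Volkova, Hilaire and Lauter
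\cite{Volkova} for fixed point, and by Mezzarobba \cite{Mezzarobba} for more
general recurrences. These works analyze a given realization.

The classical result on optimal realizations is due to Mullis and Roberts
\cite{MullisRoberts}. It minimizes the variance of fixed-point noise over the
state-space forms of minimal dimension. Jackson \cite{Jackson} bounds the noise
of a structure from below by its coefficient sensitivities. The formula for $H'$
at the start of Lemma~\ref{lem:clock} belongs to the standard sensitivity
calculus of networks \cite{Crochiere}. We know of no earlier lower bound on the
floating-point error that holds for all diagrams with a given number of delays.

Several ways of improving a realization are well known. Reinsch's form of the
Goertzel recurrence (see \cite{Gentleman}) and the structures of Agarwal and
Burrus \cite{AgarwalBurrus} exploit the proximity of a pole to $\pm1$. Error
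feedback \cite{ThongLiu} stores rounding errors in extra delays; our register
$c_t$ is an instance of it, with the error measured as in \cite{Kahan}.
Nonminimal realizations have been used to remove limit cycles \cite{FamBarnes}
and for pipelining \cite{Parhi}, and their fixed-point noise has been studied
\cite{ChangBliss}. Exact multiplication by a root of unity, by means of a
redundant representation, appears in Fourier transforms over cyclotomic integers
\cite{Cozzens}. Lemma~\ref{lem:section} combines these ideas.
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the combination is
optimal to first order, for every filter, up to factors polynomial in its order.

Barad \cite{Barad} recently stressed that compensated summation protects only
updates written as increments, and turned to error-free transformations for the
others. For linear filters, our lower bound shows that such a limitation is
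inherent in the standard model. The closest impossibility results are those of
Demmel, Dumitriu and Holtz \cite{DDH}. They ask which polynomials can be
evaluated to high relative accuracy in that model, and find that cancellation is
harmless only along varieties built from $x_i=0$ and $x_i=\pm x_j$. Our tours can
be seen as chains of such cancellations across time; their work does not
consider streams or memory. Farey fractions of order $d$ also govern the
eigenvalues of $d\times d$ stochastic matrices \cite{Karpelevich}, again through
the lengths of cycles. We do not use that result.

\section{Conclusions and future works}
In the standard model, the first-order accuracy that $d$ delays can buy is
described by $\Gamma_d(H)$, which is read off the Z-transform. For second-order
filters, the description is exact up to two delays and an absolute constant. A
design tool could use $\Gamma_d(H)$ to decide whether to look for a better
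diagram or to move to a wider format.

Three questions remain.
\begin{itemize}
\item Theorem~\ref{thm:lower} concerns the limit $\eps\to0$ for a fixed diagram.
We have not proved the corresponding bound on $\err_\eps(F)$ at a fixed $\eps$,
for diagrams that may depend on $\eps$.
\item We made no attempt to optimize the factor $n^4$, and do not know whether
it can be replaced by a constant.
\item Theorem~\ref{thm:banks} determines the number of delays up to $2k$ for
particular banks of resonators. A formula of similar precision for all filters
is still missing.
\end{itemize}

\appendix
\section{Two classical lemmas}
The first lemma is due to Boyd and Doyle \cite{BoydDoyle}, and the second is the
usual bound for Kahan's summation \cite[\S4.3]{Higham}. We include proofs
because we need the first for complex coefficients, and the second at a fixed
$\eps$ in exactly our model.

\begin{lem}\label{lem:hankel}
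If $G$ is stable of order $n$, with complex coefficients, then
$\|G\|_1\le(2n+1)\|G\|_\bbT$.
\end{lem}

\begin{proof}
The Hankel matrix $(G_{i+j+1})_{i,j\ge0}$ has rank at most $n$, by the linear
recurrence that the coefficients satisfy. Up to the order of its columns, it is
a block of the operator of multiplication by $G$ on $L^2$ of the circle, so its
norm is at most $\|G\|_\bbT$. Its trace norm is therefore at most
$n\|G\|_\bbT$. The trace norm bounds the sum of the moduli along any diagonal.
The main diagonal and the next one contain $G_1,G_3,\dots$ and $G_2,G_4,\dots$
respectively. Finally, $|G_0|\le\|G\|_\bbT$.
\end{proof}

\begin{lem}\label{lem:kahan}
Let $\eps\le1/C$ and $m\eps\le1$. Starting from $s_0=c_0=0$, compute in the
standard model, for $1\le j\le m$,
\[
h_j=x_j-c_{j-1},\qquad s_j=s_{j-1}+h_j,\qquad c_j=(s_j-s_{j-1})-h_j .
\]
Then $|s_m-\sum_jx_j|\le C\eps\sum_j|x_j|$.
\end{lem}

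\begin{proof}
Let $X=\sum_j|x_j|$, and let $e_j$ be the rounding error of $s_{j-1}+h_j$. Then
$c_j=e_j+O(\eps|h_j|+\eps|e_j|)$. Suppose that $|s_i|\le2X$ and $|c_i|\le X$ for
all $i<j$. For every $i\le j$, we get in turn $|h_i|\le4X$, $|e_i|\le6\eps X$ and
$c_i=O(\eps X)$. It follows that
\[
s_i-c_i=s_{i-1}-c_{i-1}+x_i+O(\eps|x_i|+\eps^2X).
\]
Summing over $i\le j$ and using $m\eps\le1$ gives
$s_j=\sum_{i\le j}x_i+O(\eps X)$. For $\eps\le1/C$, the assumption therefore
extends to $i=j$, and the result follows by induction.
\end{proof}

\end{document}
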